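\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mfc}{\mathfrak{c}}
\DeclareMathOperator{\Agr}{Agr}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\col}{col}

\title{Global One-Bit Colorings for Language Identification\\ from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of an annotated language can be withheld from a learner that must identify it exactly? Charikar, Kleinberg and Pabbaraju assigned one bit to each string of each infinite language so that every countable collection becomes identifiable in the limit. Their learner must be shown every string of the target, with no errors.

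We show that one bit still suffices when most of the target is withheld. Under a single assignment of bits, every countable collection is identifiable from any subset of the target that has bounded gaps, or that has lower density above $1/2$, even with finitely many false examples added. The learner need not know the gap bound. The assignment follows a computable rule on almost every language, including all context-free languages, and it needs no third color for finite languages.

This tolerance for gaps is exactly what ZFC can prove. If the permitted gaps grow without bound, however slowly, then the existence of such an assignment is independent of ZFC. Two colors suffice under the Continuum Hypothesis, while in a model obtained by iterating Laver and Miller forcing, no finite number of colors does. The lower bound applies to all colorings, with no Borel or other regularity assumption.
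\end{abstract}

\section{Introduction}

Annotated training data is often easier to learn from than raw data, and Gold's model of \emph{identification in the limit} \cite{Gol67} offers a worst-case setting in which to ask why. An adversary picks a target $K$ from a known countable collection of languages and lists its strings. After each string the learner names a language, and it succeeds if it names $K$ at all but finitely many steps. Without annotations, this is impossible even for the regular languages \cite{Gol67,Ang80}.

\paragraph{Trace colorings and terminal colorings.}
Peng, Saberi and Velegkas \cite{PSV26} showed that machine traces remove this obstruction. Charikar, Kleinberg and Pabbaraju \cite{CKP26b} replaced machine traces by a color on each symbol. They then reduced the annotation to a \emph{terminal coloring}, which gives one color to each whole string \cite{CKP26a}. The main theorem of \cite{CKP26a} assigns a terminal 2-coloring to every infinite language, independently of any collection, so that all countable collections become identifiable. A third color is used for finite languages. That paper also proves that no such assignment with finitely many colors is Borel.

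Two colors cannot be reduced to one, but the theorem asks a great deal of the data: every string must appear, correctly colored. The construction needs an assumption of this kind. With the natural coding of binary words, only $O(\log n)$ of the first $n$ strings of each language are red. By withholding a set of density zero, an adversary can then make $\N$ and $\N\setminus\{0\}$ look identical.

\paragraph{Incomplete data.}
Finitely many omissions and insertions are a classical topic \cite{OSW86}. Infinite omissions, in the absence of colors, have been studied by Kleinberg and Wei \cite{KW25} and by Mehrotra, Velegkas, Yu and Zhou \cite{MVYZ25}. The robustness results of \cite{PSV26,CKP26b} concern corruptions inside long traces. Most recently, Mehrotra, Saberi, Velegkas and Yi \cite{MSVY26} asked when \emph{any} sufficiently large set of examples determines the target. For infinite languages, they showed that two colors per symbol always achieve this. With $k$ terminal colors, it is achievable exactly when every $k+1$ languages of the collection have finite intersection. Terminal colorings therefore cannot survive arbitrary omissions, and it is natural to ask which omissions they can survive.

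\paragraph{The present work: One bit with infinitely many omissions.}
We measure omissions along the increasing enumeration of the target. For example, $S\subseteq K$ has \emph{bounded gaps} if, for some $m$, it includes at least one of every $m$ consecutive strings of $K$. The adversary chooses $S$ and $m$ after seeing the colors, and may present $S$ in any order.

\begin{theorem}[Robust collection-independent 2-coloring, see Theorem~\ref{thm:main}]\label{thm:intro-main}
There is an assignment of a terminal 2-coloring to every language under which every countable collection has a learner with the following guarantees.
\begin{enumerate}
\item It identifies each infinite member $K$ from any correctly colored subset that has bounded gaps in $K$ or lower density above $1/2$ in $K$, even if finitely many false examples are added.
\item It identifies each finite member from any complete, correct enumeration.
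\end{enumerate}
Moreover, given a strictly increasing $f$, the assignment can be chosen to follow a single finite-prefix rule, computable from $f$, on all infinite languages whose $n$th element is at most $f(O(n))$.
\end{theorem}

The case of no omissions and no errors is the main theorem of \cite{CKP26a}. The last sentence confines the non-constructivity of that theorem to very sparse languages. Already for $f(n)=2^n$, the explicit rule covers every infinite context-free language and a set of languages of measure one. Thus the assignment can be Lebesgue measurable, although it cannot be Borel.

\paragraph{Unbounded gaps are undecidable.}
Since every constant gap bound is tolerated at once, one might expect a diagonal argument to tolerate some slowly growing bound. The axioms of set theory do not allow such an argument.

\begin{theorem}[Independence, see Theorems~\ref{thm:ch} and~\ref{thm:lower}]\label{thm:intro-ind}
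Suppose that the adversary must show at least one of the strings in positions $n,\dots,n+b(n)$ of the target, for all large $n$.
\begin{enumerate}
\item Under the Continuum Hypothesis, for every nondecreasing $b$, some collection-independent terminal 2-coloring makes all countable collections of infinite languages identifiable.
\item If ZFC is consistent, then it is consistent that no collection-independent terminal coloring with finitely many colors does so for any unbounded nondecreasing $b$. This holds even if the data has no errors and has positive lower density in the target.
\end{enumerate}
\end{theorem}

Ben-David et al.\ \cite{BHMSY19} earlier found a statistical learning problem whose learnability is independent of ZFC. Here each individual learning problem is countable, and the independence arises from requiring one coloring to serve all of them. Table~\ref{tab:summary} summarizes the results.

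\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Part of the target that is shown & A collection-independent 2-coloring exists\\
\hline
All of it & provable \cite{CKP26a}\\
Bounded gaps, or lower density $>1/2$ & provable (Theorem~\ref{thm:main})\\
Bounded gaps, or lower density $\ge 1/2$ & independent (Theorems~\ref{thm:ch}, \ref{thm:lower})\\
Gaps at most $b(n)$, where $b(n)\uparrow\infty$ & independent (Theorems~\ref{thm:ch}, \ref{thm:lower})\\
Positive lower density & independent (Theorems~\ref{thm:ch}, \ref{thm:lower})\\
Any infinite subset & refutable (Remark~\ref{rem:limits}; cf.\ \cite{MSVY26})\\
\hline
\end{tabular}
\caption{The status in ZFC of one-bit identification under omissions.}
\label{tab:summary}
\end{table}

\section{Overview of Techniques}

Both bounds concern the \emph{agreement set} of two languages $K$ and $L$: the strings that lie in both and have the same color in both. For complete data, it suffices that this set is not all of $K$. Under omissions, we need it to be small in $K$.

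\subsection{Upper Bounds}

We rank languages by their rate of growth and color them one rank at a time. A language of higher rank than $K$ is too sparse to overlap much with $K$, so it can be ignored. Within a rank, the red sets lie in an explicit almost-disjoint family, and each contains long runs of its own language. This separates languages of equal rank. It also means that each lower rank has only finitely many languages that meet almost all of the red runs of $K$ of a given length. We handle these exceptions by guessing their colors on other runs of the same length and using the opposite colors. A run of fixed length has a fixed number of colorings, and this makes the guessing possible in ZFC.

The use of almost-disjoint red sets comes from \cite{CKP26a}. Stratifying sets by growth is familiar from work on almost-disjoint refinements \cite{BV80}, and the guessing uses Hausdorff's independent family \cite{Hau36}.

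\subsection{Lower Bounds}

We build a language $K$ one element at a time, with infinitely many choices at each step. Suppose that a single language $L$ uses every color infinitely often on each of these countably many sets of choices. Then we can restrict the choices so that $L$ colors $K$ in any pattern we like. In a suitable model of set theory, one $K$ meets $\aleph_1$ such requirements at once. In the same model, there are $\aleph_1$ patterns such that every color sequence matches one of them with slowly growing gaps. So, however $K$ itself is colored, it agrees too often with another language. This pairing of a generic branch with a small family of approximations goes back to Laver's work on the Borel conjecture \cite{Lav76}.

An arbitrary coloring need not supply such languages $L$. The main combinatorial step is a canonicalization lemma, valid for all colorings, that supplies them for the colors which $K$ uses along some arithmetic progression of positions.

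\section{Preliminaries}

We work in ZFC and write $\mfc$ for the cardinality of the continuum, viewed as an initial ordinal. Strings are identified with $\N=\{0,1,\dots\}$ in length-lexicographic order, and a language is a nonempty subset of $\N$. ``Almost all $n$'' means all but finitely many. An infinite language is listed as $K(0)<K(1)<\cdots$, and $\pos_K(S)=\{n:K(n)\in S\}$.

A set $A\subseteq\N$ has \emph{bounded gaps} if, for some $m$, it meets every interval of $m$ natural numbers. Its \emph{lower density} is $\liminf_n|A\cap[0,n)|/n$. For nondecreasing $b:\N\to\N$, it is \emph{$b$-spaced} if it meets $[n,n+b(n)]$ for almost all $n$. A set $S$ has one of these properties \emph{in $K$} if $\pos_K(S)$ has it.

An \emph{omission model} is a nonempty family of infinite subsets of $\N$ that is closed under supersets and finite changes. We use the following models:
\begin{align*}
\mcS_{>}&=\{A: A\text{ has bounded gaps or lower density}>1/2\},\\
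\mcS_{\ge}&=\{A: A\text{ has bounded gaps or lower density}\ge1/2\},\\
\mcS_{+}&=\{A: A\text{ has positive lower density}\},\\
\mcS_{b}&=\{A: A\text{ is $b$-spaced}\}.
\end{align*}
If $b$ is bounded, then $\mcS_b\subseteq\mcS_>$. If $b(n)=n^2$, then $\mcS_>\subseteq\mcS_\ge\subseteq\mcS_+\subseteq\mcS_b$.

A \emph{scheme} with a finite palette $P$ assigns a function $c_L:L\to P$ to each language $L$. We write
\[
G_L=\{(x,c_L(x)):x\in L\},\qquad \Agr(K,L)=\{x\in K\cap L:c_K(x)=c_L(x)\}.
\]
As in \cite{CKP26a}, a learner is an arbitrary function from finite sequences of pairs in $\N\times P$ to languages. It \emph{identifies} $K$ from an infinite sequence if it outputs $K$ on almost all initial segments.

\begin{definition}[Tolerance]
Let $\mcS$ be an omission model. An \emph{$\mcS$-presentation} of an infinite language $K$ is a sequence of pairs whose range $H$ satisfies
\[
|H\setminus G_K|<\infty\qquad\text{and}\qquad \pos_K(\{x\in K:(x,c_K(x))\in H\})\in\mcS.
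\]
It is \emph{error-free} if $H\subseteq G_K$. A scheme \emph{tolerates} $\mcS$ if every countable collection of infinite languages has a learner that identifies each member from all of its $\mcS$-presentations. It \emph{weakly tolerates} $\mcS$ if this holds for error-free presentations.
\end{definition}

Our upper bounds give tolerance, and our lower bounds exclude even weak tolerance. The following notion replaces the distinguishable coloring condition of \cite{CKP26b}.

\paragraph{Separation.} A family of infinite languages is \emph{$\mcS$-separated} if $\pos_K(\Agr(K,L))\notin\mcS$ for every ordered pair of distinct members $K,L$.

\begin{lemma}\label{lem:suff}
Every countable $\mcS$-separated collection has a learner that identifies each member from all of its $\mcS$-presentations.
\end{lemma}
\begin{proof}
List the collection without repetitions as $L_0,L_1,\dots$. Let $e_t(i)$ be the number of distinct pairs seen by time $t$ that lie outside $G_{L_i}$. The learner outputs $L_i$ for the least $i$ minimizing the score $i+e_t(i)$. The score of the target $K$ is bounded by some $M$, so no index above $M$ is ever chosen. If $L_i\ne K$, then $e_t(i)\to\infty$. Otherwise, almost all correctly presented strings would lie in $\Agr(K,L_i)$, contradicting separation. Hence the finitely many wrong indices $i\le M$ are eventually abandoned.
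\end{proof}

For a partial converse we use locking sequences \cite{BB75}. Suppose a learner identifies $L$ from every enumeration of a countable set $H$. Then there is a finite sequence $\sigma$ from $H$ such that the learner outputs $L$ on every finite extension of $\sigma$ from $H$. If there were none, we could alternately append the next element of $H$ and an extension that causes a wrong output, and so defeat the learner.

\begin{lemma}\label{lem:nec}
If a scheme weakly tolerates $\mcS$, then the infinite languages can be partitioned into countably many $\mcS$-separated classes.
\end{lemma}
\begin{proof}
Fix an infinite $L$. We claim that there is a finite $T_L\subseteq L$ such that no infinite $K\ne L$ satisfies both $T_L\subseteq\Agr(K,L)$ and $\pos_K(\Agr(K,L))\in\mcS$. Otherwise, choose such a language $K_T$ for every finite $T\subseteq L$, and take a learner for the countable collection consisting of $L$ and all the $K_T$. Let $\sigma$ be a locking sequence for $G_L$, and let $T$ be the set of strings in $\sigma$. Following $\sigma$ by an enumeration of $G_L\cap G_{K_T}$ gives an error-free $\mcS$-presentation of $K_T$. The learner converges to $L$ on it, a contradiction.

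Now group the languages by the pair $(T_L,c_L|_{T_L})$, which takes countably many values. If $K$ and $L$ are in the same class, then $T_L\subseteq\Agr(K,L)$. So each class is $\mcS$-separated.
\end{proof}

\section{Collection-independent 2-coloring under omissions}

For strictly increasing $f:\N\to\N$, let $\mcD_f$ be the family of infinite languages $L$ such that, for some integer $q\ge1$, we have $L(n)\le f(qn)$ for almost all $n$.

\begin{theorem}\label{thm:main}
For every strictly increasing $f$, there is a scheme with palette $\{\mathrm{red},\mathrm{blue}\}$ such that:
\begin{enumerate}
\item For all distinct infinite $K$ and $L$, the set $\Agr(K,L)$ has unbounded gaps in $K$ and lower density at most $1/2$ in $K$. In particular, the scheme tolerates $\mcS_>$.
\item Every countable collection has a learner that identifies its infinite members from all $\mcS_>$-presentations, and each finite member $F$ from all enumerations of $G_F$.
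\item For $L\in\mcD_f$, the color $c_L(x)$ is a function of $x$ and $L\cap[0,x)$. This function does not depend on $L$, and it is computable from $f$.
\end{enumerate}
\end{theorem}

We first build the sets that will contain the red strings. Given $f$, put
\[
a_0=0,\qquad a_{j+1}=f\big((a_j+2)^3\big)+1,\qquad I_j=[a_j,a_{j+1}).
\]
Let $\sigma_0,\sigma_1,\dots$ list the finite binary words in length-lexicographic order, and define
\[
M_f(L)=\bigcup\{I_j:\sigma_j\text{ is a prefix of the characteristic sequence of }L\}.
\]
The nonempty sets $L\cap I_j$ with $I_j\subseteq M_f(L)$ are the \emph{$f$-blocks} of $L$. Each consists of consecutive elements of $L$.

\begin{lemma}\label{lem:blocks}
Let $f$ be strictly increasing.
\begin{enumerate}
\item[(a)] If $L\ne L'$, then $M_f(L)\cap M_f(L')$ is finite.
\item[(b)] Each $K\in\mcD_f$ has infinitely many $f$-blocks. Along these blocks $B$, we have $|B|\to\infty$ and $|B|/|K\cap[0,\max B]|\to1$.
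\item[(c)] If $K\in\mcD_f$ and $K\cap L$ has positive lower density in $K$, then $L\in\mcD_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Distinct sequences share only finitely many prefixes, which gives (a). Now suppose $K(n)\le f(qn)$ for almost all $n$. For large $j$ we have $q\le a_j+2$ and $K((a_j+2)^2)<a_{j+1}$. So $K$ has more than $(a_j+2)^2$ elements below $a_{j+1}$, of which at most $a_j$ lie below $a_j$. This gives (b). For (c), choose an integer $r\ge1$ such that, for almost all $n$, at least $n+1$ of $K(0),\dots,K(rn)$ lie in $L$. Then $L(n)\le K(rn)\le f(qrn)$ for almost all $n$.
\end{proof}

The next lemma is a standard consequence of Hausdorff's construction \cite{Hau36}.

\begin{lemma}[Guessing]\label{lem:guess}
Let $O$ be a nonempty finite set, and let $\mathcal{F}\subseteq O^{\N}$ have size less than $\mfc$. Some $g\in O^\N$ agrees with each member of $\mathcal{F}$ infinitely often.
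\end{lemma}
\begin{proof}
Identify $\N$ with the set of pairs $(\ell,h)$, where $\ell\in\N$ and $h:\{0,1\}^\ell\to O$. For $r\in\{0,1\}^\N$, let $g_r(\ell,h)=h(r|_\ell)$. Fix $p\in\mathcal{F}$ and distinct sequences $r_o$, one for each $o\in O$. For every large $\ell$, some $h$ satisfies $h(r_o|_\ell)=o$ for all $o$, so one of the $g_{r_o}$ agrees with $p$ at $(\ell,h)$. Hence one of them agrees with $p$ infinitely often. Each $p$ therefore rules out fewer than $|O|$ sequences $r$, and some $r$ is never ruled out.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List all strictly increasing functions as $(f_\xi)_{\xi<\mfc}$, with $f_0=f$, and write $M_\xi$ for $M_{f_\xi}$. The \emph{rank} of an infinite language $K$ is the least $\xi$ with $K\in\mcD_{f_\xi}$. It exists because $n\mapsto K(n)$ is on the list. We define the colorings by recursion on rank, so that
\begin{equation}\label{eq:support}
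\text{every red string of a language $L$ of rank $\eta$ lies in $M_\eta(L)$.}
\end{equation}
Let $K$ have rank $\xi$, and suppose that all languages of smaller rank have been colored.

\paragraph{Windows.}
A \emph{$0$-window} is an entire $f_\xi$-block of $K$. For $m\ge1$, an \emph{$m$-window} consists of the first $m$ elements of an $f_\xi$-block of $K$ of size at least $m$. By Lemma~\ref{lem:blocks}(b), we can choose $m$-windows $U^m_n$ and $W^m_n$, for all $m,n\in\N$, with no two of these windows in the same block. Color $K$ blue outside $M_\xi(K)$. Color it red inside $M_\xi(K)$, except on the windows $W^m_n$, which are colored below. This ensures \eqref{eq:support}.

Say that $K$ \emph{escapes} $L$ on a $0$-window if $\Agr(K,L)$ contains at most half of it. For $m\ge1$, say that $K$ escapes $L$ on an $m$-window if $\Agr(K,L)$ is disjoint from it.

\paragraph{Exceptional languages.}
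A language $L$ of rank $\eta<\xi$ is \emph{$0$-exceptional} if $M_\eta(L)$ contains more than half of $U^0_n$ for almost all $n$. For $m\ge1$, it is \emph{$m$-exceptional} if $M_\eta(L)$ meets $U^m_n$ for almost all $n$.

By Lemma~\ref{lem:blocks}(a), any finitely many of the sets $M_\eta(L)$ are pairwise disjoint beyond some point. So each rank $\eta$ has at most $\max(m,1)$ languages that are $m$-exceptional. Since $|\xi|<\mfc$, there are fewer than $\mfc$ of them in total.

Let $O_0$ consist of the two options ``all red'' and ``all blue,'' and let $O_m=\{\mathrm{red},\mathrm{blue}\}^m$ for $m\ge1$. For each $m$-exceptional $L$ and each $n$, some option $p^m_L(n)\in O_m$ for coloring $W^m_n$ makes $K$ escape $L$ there. For $m\ge1$, use the color opposite to $c_L$ on $W^m_n\cap L$. For $m=0$, use a color that $c_L$ gives to at most half of the window.

By Lemma~\ref{lem:guess}, for each $m$ some $g_m\in O_m^\N$ agrees infinitely often with every $p^m_L$. Color $W^m_n$ according to $g_m(n)$. When $\xi=0$ there are no exceptional languages, and we make every $W^m_n$ red. This completes the recursion.

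\paragraph{Separation.}
Let $L\ne K$ have rank $\eta$. If $\eta>\xi$, then Lemma~\ref{lem:blocks}(c) shows that $K\cap L$ has lower density zero in $K$. It then also has unbounded gaps in $K$, as required.

If $\eta\le\xi$, we claim that for every $m$, the language $K$ escapes $L$ on infinitely many $m$-windows. Since $U^m_n$ is red in $K$, property \eqref{eq:support} gives $\Agr(K,L)\cap U^m_n\subseteq M_\eta(L)$. There are three cases.
\begin{itemize}
\item If $\eta=\xi$, then $M_\eta(L)$ misses almost all $U^m_n$, by Lemma~\ref{lem:blocks}(a).
\item If $\eta<\xi$ and $L$ is not $m$-exceptional, then $K$ escapes $L$ on infinitely many $U^m_n$.
\item If $L$ is $m$-exceptional, then $K$ escapes $L$ on $W^m_n$ whenever $g_m(n)=p^m_L(n)$.
\end{itemize}
The claim for $m\ge1$ gives unbounded gaps. The claim for $m=0$, together with Lemma~\ref{lem:blocks}(b), gives lower density at most $1/2$. Lemma~\ref{lem:suff} now proves part~1.

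\paragraph{Finite languages.}
Color every finite language blue. If the set of pairs seen so far equals $G_F$ for a finite member $F$ of the collection, the learner outputs $F$. Otherwise, it follows the learner from part~1 for the infinite members, if there are any. Finite targets are clearly identified. For an infinite target $K$, the windows $U^m_n$ show that the blue strings have unbounded gaps and lower density zero in $K$. So every $\mcS_>$-presentation of $K$ contains a red pair, after which the first rule never applies. This proves part~2.

\paragraph{The explicit rule.}
If $L\in\mcD_f$, then $L$ has rank $0$. A string $x\in L\cap I_j$ is then red exactly when $\sigma_j$ is a prefix of the characteristic sequence of $L$. Since $|\sigma_j|\le j\le x$, this proves part~3.
\end{proof}

\begin{remark}[Reach of the explicit rule]
Take $f(n)=2^n$. By the pumping lemma, an infinite context-free language has $n+1$ strings of length $O(n)$, so it lies in $\mcD_f$. So does every language of positive lower density. The scheme thus agrees with a continuous map on a Borel set of full coin-tossing measure, and is Lebesgue measurable.

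More generally, let $\mu$ be any Borel probability measure on infinite languages, and choose $f$ with $\mu\{L:L(n)>f(n)\}\le2^{-n}$. The Borel--Cantelli lemma gives $\mu(\mcD_f)=1$.
\end{remark}

\section{Unbounded gaps are independent of ZFC}

\subsection{A 2-coloring under the Continuum Hypothesis}

\begin{theorem}\label{thm:ch}
Assume the Continuum Hypothesis. For every nondecreasing $b$, some scheme with two colors tolerates $\mcS_b$. In particular, some such scheme tolerates $\mcS_+$ and $\mcS_\ge$.
\end{theorem}
\begin{proof}
List the infinite languages as $(L_\alpha)_{\alpha<\omega_1}$ and color them in order. Fix $\beta<\alpha$, $N\in\N$ and $K\in\{L_\alpha,L_\beta\}$. Consider the colorings of $L_\alpha$ for which $\Agr(L_\alpha,L_\beta)$ misses $\{K(n),\dots,K(n+b(n))\}$ for some $n\ge N$. They form an open subset of $\{\mathrm{red},\mathrm{blue}\}^{L_\alpha}$. This subset is also dense: given a finite partial coloring, choose $n\ge N$ with $K(n)$ beyond its domain, and oppose $c_{L_\beta}$ on the shared strings of that run.

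There are countably many such requirements at stage $\alpha$, so the Baire category theorem gives a coloring that meets them all. The family of all infinite languages is then $\mcS_b$-separated, and Lemma~\ref{lem:suff} applies.
\end{proof}

For a single countable collection, the same proof works in ZFC. The lower bound below is therefore specific to collection-independent colorings.

\subsection{Two combinatorial principles}

We use forcing only through two known principles. A \emph{Laver tree} is a set $R$ of finite sequences of natural numbers, closed under initial segments, with the following property. Some node $s\in R$, the \emph{stem}, is comparable with every node, and every node extending $s$ (including $s$) has infinitely many immediate successors in $R$. Write $[R]$ for the set of infinite branches of $R$. A set $\mathcal{N}\subseteq\N^\N$ is \emph{Laver-null} if every Laver tree contains a Laver tree $R'$ with $[R']\cap\mathcal{N}=\emptyset$.

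\begin{description}
\item[(H1)] The space $\N^\N$ is not a union of $\aleph_1$ Laver-null sets.
\item[(H2)] For all nonempty finite sets $F_1,F_2,\dots$, the product $\prod_mF_m$ is a union of at most $\aleph_1$ products $\prod_mZ_m$ with $Z_m\subseteq F_m$ and $|Z_m|\le2^m$.
\end{description}

\begin{theorem}[\cite{GRSS95,BJ95}]\label{thm:model}
If ZFC is consistent, then so is ZFC together with (H1) and (H2).
\end{theorem}

Both principles hold in the model of Goldstern, Repick\'y, Shelah and Spinas. It is obtained from a model of the Continuum Hypothesis by a countable support iteration of length $\omega_2$, using Laver forcing and Miller forcing each on a stationary set of stages. By \cite[Theorem~2.9]{GRSS95}, the covering number of the Laver-null ideal there is $\aleph_2$, which gives (H1).

Principle (H2) comes from the \emph{Laver property}: if $(F_m)$ lies in the ground model, then each element of $\prod_mF_m$ in the extension lies in $\prod_mZ_m$ for some ground-model sequence $(Z_m)$ as in (H2). Laver and Miller forcing are proper and have this property, and countable support iterations of such forcings retain it \cite[Sections~6.3 and~7.3]{BJ95}. Any sequence of sizes $(|F_m|)$ in the final model belongs to an intermediate model with only $\aleph_1$ reals. The rest of the iteration has the Laver property over that model, and (H2) follows.

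We first convert (H2) into a statement about color patterns.

\begin{lemma}[Matching patterns]\label{lem:patterns}
Assume (H2). Let $C$ be a nonempty finite set, and let $b$ be nondecreasing and unbounded. There is a family $\Pi(C,b)\subseteq C^\N$ of size at most $\aleph_1$ such that, for every $z\in C^\N$, some $p\in\Pi(C,b)$ makes $\{n:p(n)=z(n)\}$ a $b$-spaced set of lower density at least $1/|C|$.
\end{lemma}
\begin{proof}
Put $q=|C|$ and $\ell_m=qm^22^{m+1}$. Choose $t_1<t_2<\cdots$ such that
\[
t_m\ge m\ell_m,\qquad b(t_m)\ge2\ell_{m+1},\qquad \ell_m\text{ divides }t_{m+1}-t_m.
\]
Cut $J_m=[t_m,t_{m+1})$ into consecutive \emph{pieces} of length $\ell_m$, and apply (H2) to $F_m=C^{J_m}$. For each product $\prod_mZ_m$ in the resulting cover, we define one pattern $p$.

Fix a piece of $J_m$ and a member of $Z_m$. The number of matches between this member and a uniformly random word on the piece has mean $\ell_m/q$ and variance at most $\ell_m/q$. By Chebyshev's inequality, it is at most $(1-1/m)\ell_m/q$ with probability at most $qm^2/\ell_m=2^{-m-1}$. Since $|Z_m|\le2^m$, some word has more than $(1-1/m)\ell_m/q$ matches with every member of $Z_m$. Let $p$ be such a word on each piece, and define $p$ arbitrarily below $t_1$.

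Given $z$, take a product in the cover with $z|_{J_m}\in Z_m$ for all $m$, and let $p$ be its pattern. Every piece contains a match between $p$ and $z$. For $n\in J_m$, the interval $[n,n+b(n)]$ contains the entire piece after the one containing $n$. So the set of matches is $b$-spaced. The fraction of matches in each piece of $J_m$ exceeds $(1-1/m)/q$, and the piece containing $n\in J_m$ has length at most $n/m$. So the lower density is at least $1/q$.
\end{proof}

\subsection{No collection-independent finite coloring under (H1) and (H2)}

Fix an arbitrary scheme with a finite palette $P$, and a partition $(\mcA_j)_{j\in\N}$ of the infinite languages. Let $\col_L(X)$ be the set of colors that $c_L$ takes infinitely often on $L\cap X$. This set is monotone in $X$ and is unaffected by finite changes to $X$.

\begin{definition}[Free types]
A \emph{type} is a pair $(j,C)$ with $j\in\N$ and $\emptyset\ne C\subseteq P$. It is \emph{free on} an infinite set $E$ if, for every nonempty countable family $\mathcal{Y}$ of infinite subsets of $E$, there is a single $L\in\mcA_j$ with $C\subseteq\col_L(Y)$ for all $Y\in\mathcal{Y}$.
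\end{definition}

The following lemma holds in ZFC.

\begin{lemma}[Canonicalization]\label{lem:canon}
There are an infinite set $E\subseteq\N$ and infinite sets $X_0,X_1,\dots\subseteq E$ with the following property. For every $j$ and every $K\in\mcA_j$, there is an $i$ such that either $\col_K(X_i)=\emptyset$ or $(j,\col_K(X_i))$ is free on $E$.
\end{lemma}
\begin{proof}
A type that is free on a set $E'$ is also free on every infinite $E''$ with $E''\setminus E'$ finite. Enumerate the countably many types, and build $\N=E_0\supseteq E_1\supseteq\cdots$ as follows. If the $s$th type is free on some infinite subset of $E_s$, let $E_{s+1}$ be such a subset. Otherwise let $E_{s+1}=E_s$. Choose an infinite $E$ with $E\setminus E_s$ finite for all $s$.

If the $s$th type is free on an infinite $X\subseteq E$, then it is free on $X\cap E_s$. By construction it is then free on $E_{s+1}$, and hence on $E$. So a type that is not free on $E$ is free on no infinite subset of $E$.

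Fix $j$, and let $C_1,\dots,C_r$ list the nonempty $C\subseteq P$ for which $(j,C)$ is not free on $E$. Start with $\mcB^0=\{E\}$. For $u=1,\dots,r$, obtain $\mcB^u$ by replacing each $X\in\mcB^{u-1}$ with a nonempty countable family of infinite subsets of $X$ witnessing that $(j,C_u)$ is not free on $X$. Let $\mcB_j=\mcB^r$, which is countable and nonempty.

Given $K\in\mcA_j$, the witnesses let us choose successively $E=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_r$, with $Y_u\in\mcB^u$ and $C_u\not\subseteq\col_K(Y_u)$ for $1\le u\le r$. By monotonicity, $\col_K(Y_r)$ is none of $C_1,\dots,C_r$. So it is empty, or it forms with $j$ a type that is free on $E$. To finish, let $X_0,X_1,\dots$ enumerate $\bigcup_j\mcB_j$, with repetitions allowed.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume (H1) and (H2).
\begin{enumerate}
\item If $b$ is nondecreasing and unbounded, no scheme with a finite palette weakly tolerates $\mcS_b\cap\mcS_+$.
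\item No scheme with two colors weakly tolerates $\mcS_\ge$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a scheme, an unbounded nondecreasing $b$, and any partition $(\mcA_j)_{j\in\N}$ of the infinite languages. By Lemma~\ref{lem:nec}, it suffices to find distinct $K,L$ in one class for which $\pos_K(\Agr(K,L))$ belongs to the omission model in question. Take $E$ and $(X_i)$ from Lemma~\ref{lem:canon}. From now on, ``free'' means free on $E$.

Let $\rho(n)$ be the exponent of $2$ in $n+1$, so that
\[
\rho^{-1}(i)=\{(2^i-1)+2^{i+1}n:n\in\N\}.
\]
For $y\in\N^\N$, define a language $K_y$ recursively. Its element $K_y(n)$ is the member of index $y(n)$ in the increasing enumeration of
\[
\{x\in X_{\rho(n)}:x>K_y(n-1)\},\qquad\text{where }K_y(-1)=-1.
\]
The map $y\mapsto K_y$ is injective. The value $K_y(n)$ depends only on $t=(y(0),\dots,y(n))$, and we denote it by $x(t)$.

\begin{claim}\label{clm:null}
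Let $(j,C)$ be free and let $w\in C^\N$. For all $y$ outside a Laver-null set, there is an $L\in\mcA_j\setminus\{K_y\}$ with $(K_y(n),w(n))\in G_L$ for almost all $n$.
\end{claim}
\begin{proof}
Let $R$ be a Laver tree with stem $s$. For each $t\in R$ extending $s$, the set
\[
Y_t=\{x(t'):t'\text{ is an immediate successor of $t$ in }R\}
\]
is an infinite subset of $E$. By freeness, one language $L\in\mcA_j$ satisfies $C\subseteq\col_L(Y_t)$ for all of these countably many $t$.

Prune $R$ upward from the stem. At each retained node $t$, keep just those successors $t'$ with $(x(t'),w(|t|))\in G_L$. Infinitely many are kept, so the result is a Laver tree. Each of its branches $y$ satisfies $(K_y(n),w(n))\in G_L$ for all $n\ge|s|$. At most one branch has $K_y=L$, and we remove it by deleting the subtree above one successor of the stem. Every branch of the remaining Laver tree has the stated property.
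\end{proof}

For $d\ge1$, put $b_d(n)=\max(0,\lfloor b(n)/d\rfloor-1)$. This function is nondecreasing and unbounded. For every free $(j,C)$, every $a\ge0$ and $d\ge1$, and every $p\in\Pi(C,b_d)$, choose one $w\in C^\N$ with $w(a+dn)=p(n)$ for all $n$. Claim~\ref{clm:null} associates at most $\aleph_1$ Laver-null sets with these choices. By (H1), some $y$ avoids them all. Put $K=K_y$, and let $\mcA_j$ be its class.

The language $K$ meets each $X_i$ in an infinite set, so no $\col_K(X_i)$ is empty. Lemma~\ref{lem:canon} therefore gives an $i$ such that $(j,C)$ is free, where $C=\col_K(X_i)$. With $a=2^i-1$ and $d=2^{i+1}$, we have
\begin{equation}\label{eq:prog}
c_K(K(a+dn))\in C\quad\text{for almost all }n.
\end{equation}
If $C=P$, we instead take $a=0$ and $d=1$, for which \eqref{eq:prog} also holds.

Choose $z\in C^\N$ with $z(n)=c_K(K(a+dn))$ for almost all $n$. By Lemma~\ref{lem:patterns}, some $p\in\Pi(C,b_d)$ matches $z$ on a $b_d$-spaced set $A$ of lower density at least $1/|C|$. By the choice of $y$, some $L\in\mcA_j\setminus\{K\}$ has $(K(a+dn),p(n))\in G_L$ for almost all $n$. Hence $\pos_K(\Agr(K,L))$ contains all but finitely many elements of
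\[
A'=\{a+dn:n\in A\}.
\]

The set $A'$ has lower density at least $1/(d|C|)$. To see that it is $b$-spaced, let $N$ be large and let $n$ be least with $a+dn\ge N$. Then $n\le N$ and $a+dn<N+d$. There is an $n'\in A\cap[n,n+b_d(n)]$, and it satisfies
\[
N\le a+dn'<N+d+d\,b_d(n)\le N+b(n)\le N+b(N).
\]
Thus $A'\in\mcS_b\cap\mcS_+$, which proves part~1.

For part~2, suppose $|P|=2$. If $|C|=1$, then $A=\N$ and $A'$ has bounded gaps. If $|C|=2$, then $d=1$ and $A'$ has lower density at least $1/2$. In both cases $A'\in\mcS_\ge$.
\end{proof}

Theorems~\ref{thm:ch}, \ref{thm:model} and~\ref{thm:lower} together prove Theorem~\ref{thm:intro-ind}. Part~2 also shows that ZFC cannot replace ``above $1/2$'' by ``at least $1/2$'' in Theorem~\ref{thm:intro-main}. That argument uses both kinds of omissions. We leave open whether ZFC gives two colors for a fixed density threshold below $1/2$ when bounded gaps need not be tolerated as well.

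\begin{remark}[Limits that hold outright]\label{rem:limits}
Some restriction on omissions is necessary, by the same obstruction as in \cite{MSVY26}. Among any $|P|+1$ distinct cofinite languages, two have an infinite agreement set, and presenting this set is consistent with both.

The restriction to finitely many errors is also necessary. Let $e$ be nondecreasing and unbounded, and suppose that, for almost all $n$, the adversary may add $e(n)$ false pairs with strings below $n$. Choose an infinite $D\subsetneq\N$ with $|D\cap[0,n)|\le e(n)$ for almost all $n$. Every enumeration of $G_\N\cup G_D$ is then legal for the target $\N$, so a successful learner has a locking sequence for this set. That sequence, followed by an enumeration of $G_D$, is legal for the target $D$, yet the learner converges to $\N$. Thus no scheme handles even the collection $\{\N,D\}$.
\end{remark}

\end{document}
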